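# Multi-Rate Control of Trackable Systems in Hidden Deterministic Environments Is Lossless for All but Countably Many Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosolia, Singletary and Ames designed a three-layer controller that is optimal among the policies of a finite, partially observed model fixed in advance. We compare a three-layer controller with *all* causal controllers of the continuous system. The system is control affine, its compact constraints must hold with a prescribed margin, and the task is a Linear Temporal Logic (LTL) formula. The environment is finite and hidden, has deterministic transitions, and is measured by a noisy sensor at a fixed rate. We prove that the optimal satisfaction probability is locally constant in the margin outside a closed countable set. It is rational whenever the prior and the sensor probabilities are. Suppose in addition that the data are computable and that references can be tracked within arbitrarily small tubes. Then, for every nonnegative margin outside that set, a refinement algorithm stops with a finite high-level graph that loses nothing. The optimal probability is computed exactly, the constraints hold in continuous time, and an ε-optimal policy uses $O(\log(1/\varepsilon))$ measurements. For co-safe tasks, every controller is matched up to a constant slowdown. Finite termination follows from Kruskal's tree theorem.

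## I. Introduction

Layered controllers divide a mission into discrete decisions, trajectory planning and feedback tracking. The division makes design manageable, but it also restricts the motions that the system can use. Under partial observation the restriction affects what the system can learn, since a discarded motion may be the one that passes a sensor before an irreversible choice.

The main theorem of Rosolia, Singletary and Ames [1, Theorem 2] states that their multi-rate architecture maximizes the probability of satisfying a co-safe specification. The maximum is over the policies of a given Mixed Observable Markov Decision Process (MOMDP) on a grid of cells. The theorem assumes a tracking tube, reachability of the next cell from the equilibria of the current one, and that every selected cell is free. It also takes an optimal MOMDP policy as given.

This paper asks when a finite high-level layer achieves the optimum over all controllers, and whether that layer can be found and certified. Refining a grid can be expected to approach the optimum in the limit. We show that, for accurately trackable systems in environments with deterministic transitions, it reaches the optimum after finitely many refinements, except at countably many constraint margins.

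### A. Related Work

Later work on layered control gives continuous-time constraint satisfaction [2], general design frameworks [3], and contracts for safety and liveness [4], [5]. Kungurtsev [6] bounds the cost of a logical planner coupled to predictive control against the best plan built from certified actions.

The closest optimality result is due to Ho, Sunberg and Lahijanian [7]. They consider nonlinear dynamics, hidden static labels and finite-trace LTL, and compute lower bounds that converge to the optimal probability. In their model each sensing region is informative only once, and their proof assumes an optimal policy of finite length with positive clearance. They need no tracking assumption, and they do not obtain a terminating test for optimality.

For fully observed systems, finite models built from grids and feedback tubes are standard [8], [9]. Liu [10], [11] places a finite abstraction between a system and a slightly perturbed copy. Our Theorem 1 adapts this idea. Reissig and Rungger [12] prove convergence of symbolic optimal values under refinement. Countable exceptional sets of parameters appear in the theory of control sets [13].

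Reachability values of general partially observed processes cannot be approximated [14]. Finite models with deterministic transitions and noisy observations are called quasi-deterministic [15]. Fijalkow et al. [16] approximate reachability values for a larger class of finite models. The idea of learning the environment inside a recurrent component before leaving it comes from Raskin and Sankur [17] and is developed in [16]. We use it in Proposition 4.

Our finiteness argument rests on Kruskal's theorem [18]. It is analogous to the regularity of subword closures [19] and to termination proofs for well-structured systems [20]. We also borrow filtration and the Hennessy–Milner argument from modal logic [21].

### B. Contribution

Let $V(\rho)$ be the supremum of the satisfaction probability over all causal controllers that respect the constraints with margin $\rho$. There are three contributions.

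First, we determine the structure of $V$ when the environment has deterministic transitions, a class that contains the static maps in the experiments of [1]. The function $V$ is locally constant outside a closed countable set of *critical* margins. For a rational prior and sensor, $V(\rho)$ is rational at every margin. No tracking or controllability assumption is needed (Theorem 2).

Second, for the same environments, we assume arbitrarily accurate tracking and computable data. We give an algorithm that stops at every noncritical margin $\rho\ge0$ and certifies an architecture whose optimal value *equals* $V(\rho)$ (Theorem 3). This is our main result. It covers full LTL and unboundedly many informative measurements, and it uses neither the reachability assumption nor the free-cell assumption of [1]. It yields an exact value, where [7] yields a limit and [16] an approximation.

Third, we show what cannot be improved. Critical margins can be infinite in number, the supremum need not be attained, and determinism cannot simply be dropped. For co-safe tasks, the $O(\log(1/\varepsilon))$ mission time has the optimal order on every instance whose optimum is not attained in bounded time.

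Our tracking assumption asks for tubes of every size, whereas [1] asks for one. For stochastic environments, which [1] allows, we prove only a comparison between nearby margins (Theorem 1).

Sections II and III give the background and the problem. Section IV describes the layers, Section V proves the guarantees, and Section VI examines their limits.

## II. Preliminaries

**Notation:** The closed Euclidean ball is $B_r(x)$, and $\|\cdot\|_\infty$ is the supremum norm of a path. The signed distance to a set $\mathcal Y$ is
$$d_{\mathcal Y}(x)=\operatorname{dist}(x,\mathcal Y^c)-\operatorname{dist}(x,\mathcal Y).$$
It is 1-Lipschitz, and it is concave when $\mathcal Y$ is convex. For a nonnegative vector $b$ indexed by a finite set, $b(C)$ is its total weight on $C$, and $b_C$ is obtained by zeroing the entries outside $C$.

**Specifications:** Every LTL formula is recognized by a computable deterministic parity automaton [22]. Acceptance depends only on the automaton states visited infinitely often. For a syntactically co-safe (scLTL) formula we use an automaton that accepts exactly when it enters an absorbing accepting state [23]. The mission is *complete* once this state is entered. Only the automaton is used below.

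**Trees:** Fix a finite label set $\Lambda$. All trees are finite, rooted and labeled by $\Lambda$. We write $\ell(\tau_1,\dots,\tau_j)$, with $j\ge0$, for the tree with root label $\ell$ and immediate subtrees $\tau_i$.

Write $\tau\sqsubseteq\tau'$ if some label-preserving map from the nodes of $\tau$ to those of $\tau'$ sends the children of each node to proper descendants of its image. A set $D$ of trees is *downward closed* if $\tau\sqsubseteq\tau'\in D$ implies $\tau\in D$.

Kruskal's theorem [18] states that every infinite sequence of trees has indices $i<j$ such that $\tau_i$ embeds homeomorphically in $\tau_j$, preserving labels. In particular $\tau_i\sqsubseteq\tau_j$. We use two consequences.

- **(K1)** There is no infinite strictly decreasing chain of downward closed sets.
- **(K2)** For every downward closed $D$ there is a finite set $\mathcal F$ of trees such that $\tau\notin D$ if and only if $\tau'\sqsubseteq\tau$ for some $\tau'\in\mathcal F$.

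If (K1) failed, a choice of $\tau_i\in D_i\setminus D_{i+1}$ would contradict the theorem. If (K2) failed, we could keep choosing trees outside $D$ that lie above none of the earlier choices, which is again a contradiction.

## III. Problem Formulation

**System Model:** We consider
$$\dot x=f(x)+g(x)u,\qquad x(0)=x_0, \tag{1}$$
with $f$ and $g$ Lipschitz. The state constraint set $\mathcal X$ is compact and contains $x_0$. The input set $\mathcal U$ is nonempty, compact and convex. A period $T>0$ is fixed. A *segment* is a pair $(x,u)$ that solves the differential equation on $[0,T]$, from any initial state, with $u$ bounded and measurable.

In each period the controller performs an action from a finite set $\mathcal A$. The physical meaning of action $a$ is given by a function $h_a$ of the state path. It is 1-Lipschitz for $\|\cdot\|_\infty$ and satisfies $h_a(x)\le\min_t d_{\mathcal X}(x(t))$. The *margin* of a segment for $a$ is
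$$M_a(x,u)=\min\{h_a(x),h_{\mathcal U}(u)\},\qquad h_{\mathcal U}(u)=\operatorname*{ess\,inf}_{t}\,d_{\mathcal U}(u(t)).$$
A nonnegative margin implies $x(t)\in\mathcal X$ for all $t$ and $u(t)\in\mathcal U$ for almost all $t$.

**Environment Model:** We use the MOMDP model of [1]. The observed state $s_k\in\mathcal S$, hidden state $z_k\in\mathcal Z$ and observation $o_k$ range over finite sets and satisfy
$$s_{k+1}=f_s(s_k,z_k,a_k),\quad z_{k+1}\sim T_z(s_k,z_k,a_k,s_{k+1},\cdot),\quad o_{k+1}\sim O(s_{k+1},z_{k+1},a_k,\cdot).$$
The state $s_0$ is known and $z_0$ has prior $b_0$. At time $kT$, for $k\ge1$, the controller receives the measurement $y_k=(s_k,o_k)$. The specification $\psi$ is an LTL formula on the sequence $\omega=((s_k,z_k))_{k\ge0}$.

**Synthesis Objectives:** At time $kT$, a *controller* selects $a_k$ and the input signal for the next period. The choice may depend on $y_1,\dots,y_k$ and on an independent random seed. This includes state feedback at any rate, because past inputs determine the state.

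A controller is *$\rho$-admissible* if, for every seed and measurement sequence, each segment has margin at least $\rho$ for its action. For $\rho\in\mathbb R$ define
$$V(\rho)=\sup\{\mathbb P^\pi[\omega\models\psi]:\ \pi\text{ is }\rho\text{-admissible}\},$$
with $V(\rho)=0$ if there is no such controller. Given $\rho\ge0$, we seek a $\rho$-admissible layered architecture with optimal value $V(\rho)$.

**Navigation Example:** Let closed cells $\mathcal C_a$ cover the range of the position component $p$ of $x$. Take $f_s(s,z,a)=a$ and
$$h_a(x)=\min\Big\{\min_t d_{\mathcal X}(x(t)),\ d_{\mathcal C_a}(p(T))\Big\}.$$
Every controller that respects $\mathcal X$ and $\mathcal U$ becomes $0$-admissible by naming the cell in which it ends each period. The hidden state records which cells are blocked and where the samples lie. Naming a blocked cell violates $\psi$.

A flag in $s$ can make the environment and the automaton advance only when the cell changes, as in [1]. To monitor cells between samples, let an action also name a set of cells, and include in $h_a$ the least signed distance from the position path to their union.

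**Strategy Overview:** The high level walks on a finite graph. The middle level turns each edge into a reference segment, and the low level tracks it. Offline, we refine an implementable graph and an optimistic graph until the first can imitate the second.

## IV. Multi-Rate Architecture

### A. Low-Level Control

Let $\mathcal X^+=\{x:d_{\mathcal X}(x)\ge-1\}$. A *reference* is a segment $(\bar x,\bar u)$ with states in $\mathcal X^+$ and $h_{\mathcal U}(\bar u)\ge-1$.

For $0<\delta\le1$, a *$\delta$-tracker* consists of tube sections $\mathcal E(\zeta)$ for $\zeta\in\mathcal X^+$, a number $\eta>0$, and a low-level policy, with the following properties.

- **(T1)** $B_{2\eta}(\zeta)\subseteq\mathcal E(\zeta)$ for all $\zeta\in\mathcal X^+$.
- **(T2)** For every reference and every $x(0)\in\mathcal E(\bar x(0))$, the policy produces a segment $(x,u)$ such that
$$\|x-\bar x\|_\infty\le\delta,\qquad h_{\mathcal U}(u)\ge h_{\mathcal U}(\bar u)-\delta,$$
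and $x(T)\in\mathcal E(\zeta)$ for all $\zeta\in\mathcal X^+\cap B_{4\eta}(\bar x(T))$.

Thus tracking costs at most $\delta$ in margin and leaves room for a small jump of the reference.

**Assumption 1.** A $\delta$-tracker exists for every $\delta\in(0,1]$.

**Proposition 1.** *Assumption 1 holds in each of the following cases.*

*(a) There are constants $c\ge1$ and $\lambda,r_0>0$, and a function $L(x,\zeta)$ that is $c$-Lipschitz in $\zeta$, with $\|x-\zeta\|\le L(x,\zeta)\le c\|x-\zeta\|$. For every reference and every initial state with $L(x(0),\bar x(0))\le r_0$, a feedback achieves*
$$L(x(t),\bar x(t))\le e^{-\lambda t}L(x(0),\bar x(0)),\qquad \|u(t)-\bar u(t)\|\le cL(x(t),\bar x(t)).$$

*(b) $f=0$, $\mathcal U=-\mathcal U$, and the columns of $g$ are smooth and bracket generating.*

**Proof:** (a) Put $r=\min\{r_0,\delta/c\}$, $\mathcal E(\zeta)=\{x:L(x,\zeta)\le r\}$ and $\eta=r(1-e^{-\lambda T})/(4c)$. Then $2c\eta\le r$, which gives (T1). The state and input errors are at most $cr\le\delta$. For $\zeta\in\mathcal X^+\cap B_{4\eta}(\bar x(T))$ we have $L(x(T),\zeta)\le e^{-\lambda T}r+4c\eta=r$.

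(b) Fix $t_0\in(0,T/2)$. By the Chow–Rashevskii theorem [24], the infimum of $\int\|u\|$ over the inputs that join two points is finite and continuous in those points. Since $\mathcal X^+$ is compact, there is $r\in(0,t_0]$ such that, for each $\zeta\in\mathcal X^+$, every point of $B_r(\zeta)$ can be steered to $\zeta$ in time $t_0$ with $\|u\|\le\delta$.

Put $\mathcal E(\zeta)=B_r(\zeta)$ and $\eta=r/4$. Steer to $\bar x(0)$ in time $t_0$, then replay the reference at speed $T/(T-t_0)$. This gives $x(T)=\bar x(T)$ and $\|x-\bar x\|_\infty=O(t_0)$, uniformly over references. By symmetry and concavity, $d_{\mathcal U}$ is largest at $0$, so the first phase loses at most $\delta$ in input margin. The second phase loses $O(t_0)$. Taking $t_0$ small gives (T2). ∎

Case (a) is the decay condition used in Lyapunov and barrier designs [25], with $r-L$ as the barrier function. It covers every stabilizable linear system, with $u=\bar u+K(x-\bar x)$ and $L$ a weighted norm of the error. Case (b) covers nonholonomic models such as the unicycle.

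### B. Mid-Level Planning

**Grid Model:** Fix a $\delta$-tracker and a level $\sigma\ge0$. Choose a finite set of nodes that contains $x_0$ and has a node within distance $\eta$ of each point of $\mathcal X^+$. Choose edges $(n,a,n')$ as follows.

- **(G1)** If some segment from $B_\eta(n)$ to $B_\eta(n')$ has $M_a\ge\sigma$, then $(n,a,n')$ is an edge.
- **(G2)** Every edge $(n,a,n')$ stores a *witness*, which is a segment from $B_{2\eta}(n)$ to $B_{2\eta}(n')$ with $M_a\ge\sigma-\delta$.

Then delete the nodes from which no infinite path starts. The result is a *motion graph $G$ of level $\sigma$*.

A *high-level policy* starts at $x_0$ and chooses one edge per period from the past measurements and a seed. The actions on these edges drive the MOMDP. Let $V(G)$ be the supremum of the satisfaction probability over high-level policies, with $V(G)=0$ if $x_0$ was deleted.

**Assumption 2.** The data $f,g,h_a,d_{\mathcal U},x_0,T$ and $\rho$ can be evaluated to any accuracy. Lipschitz constants for $f$ and $g$, and bounds for $\mathcal X$ and $\mathcal U$, are known. A valid rational $\eta$ can be computed from a rational $\delta$. The entries of $b_0$ and $O$ are rational.

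**Proposition 2.** *Under Assumptions 1 and 2, a motion graph can be computed for every rational $\delta\in(0,1]$ and every level $\sigma\ge0$ that can be evaluated to any accuracy.*

**Proof:** Take a segment $(x,u)$ with $M_a\ge\sigma$ and an integer $j$. Replace $u$ by its averages on $j$ equal subintervals. By concavity this does not decrease $h_{\mathcal U}$. Round the averages and $x(0)$ to a grid of mesh $1/j$, and call the resulting segment $(\tilde x,\tilde u)$.

We have $h_{\mathcal U}(\tilde u)\ge h_{\mathcal U}(u)-O(1/j)$, and $w(t)=\int_0^t(u-\tilde u)$ is uniformly $O(1/j)$. Moreover,
$$x(t)-\tilde x(t)=x(0)-\tilde x(0)+\int_0^t\big[f(x)-f(\tilde x)+(g(x)-g(\tilde x))\tilde u\big]+\int_0^t g(x)\dot w .$$
The map $t\mapsto g(x(t))$ is Lipschitz, so integration by parts bounds the last term by $O(1/j)$. Grönwall's inequality gives $\|x-\tilde x\|_\infty=O(1/j)$. All constants can be computed from the known bounds.

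Let $\kappa=\min\{\delta,\eta\}/3$. We can therefore compute a finite library that approximates every such segment within $\kappa$ in state, losing at most $\kappa$ in margin. For each library segment, evaluate $M_a-\sigma$ and the distances from its two endpoints to $n$ and $n'$, with error at most $\kappa$.

Accept $(n,a,n')$ if, for some library segment, the first estimate is at least $-2\kappa$ and the other two are at most $\eta+2\kappa$. Every triple required by (G1) is accepted. An accepting segment has margin at least $\sigma-3\kappa$ and endpoint distances at most $\eta+3\kappa$, so it is a witness. ∎

**Planning Problem:** Given the edge $(n_k,a_k,n_{k+1})$, the middle level considers
$$\begin{aligned}\min_{\text{references }(\bar x,\bar u)}\quad&\operatorname{cost}(\bar x,\bar u)\\ \text{subject to}\quad&x(kT)\in\mathcal E(\bar x(0)),\quad M_{a_k}(\bar x,\bar u)\ge\sigma-\delta,\quad \bar x(T)\in B_{2\eta}(n_{k+1}).\end{aligned}\tag{2}$$
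The cost is arbitrary and may include a forecast of later edges. Any feasible point may be returned. The stored witness will always be feasible, so no contingency problem is needed.

### C. High-Level Decision Making

**Assumption 3.** The environment has deterministic transitions, that is, $T_z$ takes values in $\{0,1\}$.

The initial state $\theta=z_0$ remains random, and the sensor remains noisy.

**Mode Model:** Let $\mathcal Q$ be the state set of the automaton. Under Assumption 3, the actions determine, for each hypothesis $\theta$, the environment and automaton states $(s_k^\theta,z_k^\theta,q_k^\theta)$. The *mode* $m_k$ is the list of these triples over all $\theta\in\mathcal Z$.

The mode lies in the finite set $\mathcal M=(\mathcal S\times\mathcal Z\times\mathcal Q)^{\mathcal Z}$ and obeys a deterministic update $m_{k+1}=F(m_k,a_k)$. Given $\theta$ and the past, $y_{k+1}$ has a law $\mu_\ell(\cdot\mid\theta)$ that depends only on $\theta$ and $\ell=(m_k,a_k)$.

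**Decision Graphs:** Let $\Lambda=(\mathcal M\times\mathcal A)\cup2^{\mathcal Z}$. A *decision graph* $\Gamma$ is a possibly infinite directed graph with a root, a sink $\bot$ without outgoing edges, and edge labels in $\Lambda$. An edge is determined by its endpoints and its label. Edges into $\bot$ are *commit edges* and are labeled by sets $W\subseteq\mathcal Z$. All other edges have labels in $\mathcal M\times\mathcal A$.

A *strategy* walks along the graph and may stop at any time. On a non-commit edge with label $\ell$ it receives a fresh sample from $\mu_\ell(\cdot\mid\theta)$. It *wins* if it takes a commit edge $W$ with $\theta\in W$. For nonnegative weights $b$, put
$$J(v,b)=\sup_{\text{strategies from }v}\ \sum_\theta b(\theta)\,\mathbb P_\theta[\text{win}],\qquad J(\Gamma)=J(\text{root},b_0).$$

A motion graph $G$ defines a decision graph $\Gamma[G]$ with nodes $(n,m)$ and root $(x_0,m_0)$.

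- An edge $(n,a,n')$ gives an edge from $(n,m)$ to $(n',F(m,a))$ with label $(m,a)$.
- The node $(n,m)$ has a commit edge $W$ if a single infinite path from it makes the automaton accept under every $\theta\in W$.

If $x_0$ was deleted, the root is isolated. Otherwise the root has at least the commit edge $\emptyset$. Commit edges are computable: one searches for a reachable strongly connected set of edges that meets the parity condition of each $\theta\in W$. The search also gives an ultimately periodic accepting path.

**Control Policy:** Let $\Gamma$ be finite, and let $K\ne\{\bot\}$ be a strongly connected component. Call two hypotheses equivalent if they have the same measurement law on every edge inside $K$. Let $\mathcal P_K$ be the resulting partition of $\mathcal Z$. In reverse topological order, define
$$J_K(b)=\sum_{C\in\mathcal P_K}\ \max_{e\text{ leaving }K}J_e(b_C), \tag{3}$$
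where an empty maximum is $0$. For a commit edge $W$, set $J_e(b)=b(W)$. For any other edge, with label $\ell$ and head in component $K'$, set
$$J_e(b)=\sum_y J_{K'}\big(b\,\mu_\ell(y\mid\cdot)\big),$$
where the product is entrywise.

For an integer $r\ge1$, the strategy $\pi_r$ starts with $b=b_0$. On entering a component $K$ it proceeds as follows.

1. Follow a fixed walk that traverses each edge inside $K$ at least $r$ times.
2. Find a hypothesis of maximum likelihood for the measurements on this walk. Let $C\in\mathcal P_K$ be its class.
3. Walk to an edge $e$ that maximizes $J_e(b_C)$ in (3) and take it. Stop if there is none.
4. If $e$ is not a commit edge, let $\ell$ be its label and $y$ its measurement, and replace $b$ by $b_C\,\mu_\ell(y\mid\cdot)$.

On $\Gamma[G]$, this becomes a high-level policy by following the associated accepting path after the commitment.

### D. Control Architecture

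Write $\Gamma\preceq\Gamma'$ if some relation $\mathcal R$ between the nodes contains the pair of roots and has the following property. Whenever $(v,v')\in\mathcal R$ and an edge labeled $\ell$ leads from $v$ to $w$, there is a path from $v'$ whose *last* edge is labeled $\ell$ and whose endpoint $w'$ satisfies $(w,w')\in\mathcal R$.

The imitating graph may thus insert extra steps. For finite graphs the property is decided by starting from all pairs and repeatedly removing those that violate it.

> **Algorithm 1 (offline refinement).** For $\delta=\tfrac12,\tfrac14,\dots$:
> 1. Take a $\delta$-tracker.
> 2. Compute motion graphs $G^-$ of level $\rho+2\delta$ and $G^+$ of level $\rho$.
> 3. If $\Gamma[G^+]\preceq\Gamma[G^-]$, return $G^-$ and the tracker.

> **Algorithm 2 (multi-rate control).** At each time $kT$:
> 1. The high-level policy selects an edge $(n_k,a_k,n_{k+1})$ from the measurements so far.
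> 2. The middle level returns a feasible point of (2).
> 3. The low level tracks this reference until time $(k+1)T$.

Algorithm 1 reads neither the prior nor the sensor probabilities.

## V. Safety and Performance Guarantees

We first relate motion graphs to the continuous system. We then solve finite decision graphs, and finally prove that refinement stops. Conditioning on the seed shows that deterministic controllers, policies and strategies suffice in all the suprema above.

**Theorem 1.** *Consider any environment, and let $G$ be a motion graph of level $\sigma\ge0$ for a $\delta$-tracker.*

*(i) For every high-level policy, problem (2) is always feasible and Algorithm 2 is $(\sigma-2\delta)$-admissible.*

*(ii) For every $\sigma$-admissible controller, some high-level policy selects the same actions on every measurement sequence.*

*Consequently, $V(\sigma)\le V(G)\le V(\sigma-2\delta)$.*

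**Proof:** (i) Call a state $x$ *ready at $n$* if $x\in\mathcal E(\zeta)$ for all $\zeta\in\mathcal X^+\cap B_{2\eta}(n)$. By (T1), the state $x_0$ is ready at the node $x_0$.

Suppose $x(kT)$ is ready at $n_k$. The witness of the selected edge has margin at least $\sigma-\delta\ge-1$, so it is a reference. It starts in $\mathcal X^+\cap B_{2\eta}(n_k)$, so it is feasible for (2).

Now let $(\bar x,\bar u)$ be any feasible point. By (T2) and the Lipschitz property of $h_{a_k}$, the executed segment has margin at least $\sigma-2\delta$. Since $B_{2\eta}(n_{k+1})\subseteq B_{4\eta}(\bar x(T))$, its endpoint is ready at $n_{k+1}$. Induction proves (i).

(ii) Assign to each $x\in\mathcal X^+$ a grid node $n(x)$ within distance $\eta$, with $n(x_0)=x_0$. By (G1), every segment of the controller gives an edge $(n(x(kT)),a_k,n(x((k+1)T)))$. These edges form infinite paths, so none is deleted. The high-level policy simulates the controller and selects them.

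The law of $\omega$ depends only on how actions are chosen from measurements. Hence (i) and (ii) give the inequalities. ∎

Assumption 3 holds for the rest of this section. Consider the infinite graph whose nodes are system states, with an edge $(x(0),a,x(T))$ for every segment with $M_a\ge\rho$. Delete the nodes that start no infinite path. Policies on this graph correspond to $\rho$-admissible controllers. Let $\Gamma_\rho$ be its decision graph, constructed as for a motion graph.

**Proposition 3.** *For every $\rho$, $V(\rho)=J(\Gamma_\rho)$. For a motion graph $G$ of level $\sigma$, $V(G)=J(\Gamma[G])$ and*
$$\Gamma_\sigma\preceq\Gamma[G]\preceq\Gamma_{\sigma-2\delta}. \tag{4}$$

**Proof:** The two equalities have the same proof. Both sides vanish if $x_0$ was deleted, so suppose it was not. A strategy gives a policy that follows an accepting path after a commitment and continues arbitrarily after a stop. Thus $J\le V$.

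Conversely, fix a deterministic policy. Let $W_\infty$ be the set of hypotheses under which its infinite path is accepted. This is a measurable function of $y_1,y_2,\dots$, and $\psi$ holds exactly when $\theta\in W_\infty$. Let $W_H$ be a most probable value of $W_\infty$ given $y_1,\dots,y_H$. Lévy's zero–one law gives $\mathbb P[W_H\ne W_\infty]\to0$.

Every history of positive probability has a continuation on which $W_\infty=W_H$. Acceptance ignores finite prefixes, so the node reached at time $H$ has the commit edge $W_H$. Following the policy and then taking this edge wins with probability at least
$$\mathbb P[\omega\models\psi]-\mathbb P[W_H\ne W_\infty].$$
Letting $H\to\infty$ gives $J\ge V$.

For (4), relate $(x,m)$ to $(n(x),m)$ in the first comparison. In the second, relate $(n,m)$ to $(x,m)$ when $x$ is ready at $n$. Relate the sinks in both. By the proof of Theorem 1, these relations match each non-commit edge with a single edge of the same label. They therefore match infinite paths with the same sequence of modes. It follows that they survive the deletion of nodes and also match commit edges. ∎

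**Proposition 4.** *Let $\Gamma$ be a finite decision graph with $\nu$ nodes and $\nu_e$ edges. Then $J(v,b)=J_K(b)$ for $v\in K$. Let $\beta\in(0,1)$ be an upper bound on*
$$\sum_y\sqrt{\mu_\ell(y\mid\theta)\,\mu_\ell(y\mid\theta')}$$
*over all $\ell,\theta,\theta'$ for which the two laws differ. The strategy $\pi_r$ takes at most $\nu^2(r\nu_e+1)$ steps and wins with probability at least $J(\Gamma)-\nu|\mathcal Z|\beta^r$.*

**Proof:** We prove $J(v,b)\le J_K(b)$ by induction in reverse topological order. Fix a deterministic strategy from $v\in K$ and a class $C\in\mathcal P_K$. A measurement history $\mathbf y$ collected inside $K$ has the same probability $p(\mathbf y)$ under every $\theta\in C$.

Consider the histories after which the strategy first selects an edge $e(\mathbf y)$ leaving $K$. They are disjoint events, so the induction hypothesis gives
$$\sum_{\theta\in C}b(\theta)\,\mathbb P_\theta[\text{win}]\le\sum_{\mathbf y}p(\mathbf y)\,J_{e(\mathbf y)}(b_C)\le\max_eJ_e(b_C).$$
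Summing over $C$ proves the bound.

Next consider an ideal version of $\pi_r$, started from $(v,b)$, that is told the true class in step 2. Its choices depend only on these classes and on the measurements on exit edges. Conditioning on the class and on the exit measurement shows that its weighted winning probability satisfies (3). It therefore equals $J_K(b)$.

Couple $\pi_r$ with the ideal version until the first wrong class. Suppose $\theta$ is true and $\theta'$ lies in another class. The walk in step 1 gives independent samples, and at least $r$ of them have different laws under $\theta$ and $\theta'$. Markov's inequality for the square root of the likelihood ratio shows that $\theta'$ is at least as likely as $\theta$ with probability at most $\beta^r$.

At most $\nu$ components are visited, so a wrong class occurs with probability at most $\nu|\mathcal Z|\beta^r$. This proves the error bound. Letting $r\to\infty$ gives $J(v,b)\ge J_K(b)$.

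Finally, any chosen edge with its tail in the current component can be reached and traversed in $\nu$ steps. Using shortest paths, each component costs at most $\nu(r\nu_e+1)$ steps. ∎

We now describe a decision graph by the branching plans that it can carry out. A tree $\ell(\tau_1,\dots,\tau_j)$ is *realizable from $v$* if some path from $v$ has last label $\ell$ and ends at a node from which every $\tau_i$ is realizable. Let $D(v)$ be the set of these trees, and let $D(\Gamma)=D(\text{root})$. By definition, $D(w)\subseteq D(v)$ whenever $w$ is reachable from $v$.

**Proposition 5.** *For decision graphs $\Gamma$ and $\Gamma'$:*

*(a) Every set $D(v)$ is downward closed.*

*(b) $\Gamma\preceq\Gamma'$ implies $D(\Gamma)\subseteq D(\Gamma')$. The converse holds if $\Gamma'$ is finite.*

*(c) $D(\Gamma)\subseteq D(\Gamma')$ implies $J(\Gamma)\le J(\Gamma')$.*

**Proof:** (a) A realization assigns to each tree node a graph edge with the same label. The root's edge must be reachable from $v$, and each child's edge must be reachable from the head of its parent's edge. Reachability is transitive. Composing a realization of $\tau'$ with a map that witnesses $\tau\sqsubseteq\tau'$ therefore realizes $\tau$.

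(b) For related nodes $v,v'$, matching paths edge by edge and inducting on the tree gives $D(v)\subseteq D(v')$.

For the converse, relate $v$ to $v'$ when $D(v)\subseteq D(v')$. Take an edge from $v$ to $w$ with label $\ell$. Let $w'_1,\dots,w'_j$ be all the endpoints of paths from $v'$ with last label $\ell$, where possibly $j=0$. If $w$ is related to none of them, choose $\tau_i\in D(w)\setminus D(w'_i)$ for each $i$. Then $\ell(\tau_1,\dots,\tau_j)$ lies in $D(v)\setminus D(v')$, a contradiction.

(c) A win occurs after finitely many steps, so $J(\Gamma)$ is the supremum over deterministic strategies of bounded length. Take such a strategy with at least one step. It defines a tree whose nodes are the measurement histories after which it takes an edge. Each node carries the label of that edge.

This tree lies in $D(\Gamma)$, so it has a realization in $\Gamma'$. Follow the realization, discard the measurements on connecting paths, and use the measurement on each assigned edge to choose the child. Under every $\theta$, the retained measurements have the same law as before and lead to the same commitments. The winning probability is unchanged. ∎

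Put $D_\rho=D(\Gamma_\rho)$. A margin is *regular* if $D_\rho$ is constant on a neighborhood of it, and *critical* otherwise. This definition involves neither $b_0$ nor $O$.

**Theorem 2.** *Let Assumption 3 hold. Assumptions 1 and 2 are not required.*

*(i) The critical margins form a closed countable set. Every $\rho$ is the right endpoint of an open interval of regular margins. The function $V$ is constant on every interval of regular margins.*

*(ii) For every $\rho$, the graph $\Gamma_\rho$ has a finite quotient with value $V(\rho)$. If $b_0$ and $O$ are rational, then $V(\rho)$ is rational.*

**Proof:** (i) Raising the margin only removes nodes and edges, so $D_\rho$ is nonincreasing in $\rho$. Suppose it is not constant on any interval $(\rho-\gamma,\rho)$. Then there are margins $\rho_1<\rho_2<\dots<\rho$ with $D_{\rho_1}\supsetneq D_{\rho_2}\supsetneq\cdots$. This contradicts Proposition 5(a) and (K1).

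So every margin has an interval of regular margins immediately to its left. The intervals attached to distinct critical margins are disjoint, which proves countability. The regular set is open by definition. On an interval of regular margins, $D_\rho$ is locally constant and hence constant. Propositions 3 and 5(c) show that $V$ is constant there too.

(ii) Take the finite set $\mathcal F$ given by (K2) for $D_\rho$. Let $\Phi$ be the smallest set that contains $\mathcal F$ and is closed under taking immediate subtrees. It is finite. The *type* of a node $v$ is $D(v)\cap\Phi$.

Identify nodes that have the same type, keeping $\bot$ separate, and keep the images of all edges. This gives a finite decision graph $\widehat\Gamma$ with $\Gamma_\rho\preceq\widehat\Gamma$. Hence $D_\rho\subseteq D(\widehat\Gamma)$. Types can only shrink along edges of $\Gamma_\rho$, and therefore along edges of $\widehat\Gamma$.

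We claim that a tree $\tau\in\Phi$ realizable from a node of $\widehat\Gamma$ belongs to the type of that node. Argue by induction on $\tau=\ell(\tau_1,\dots,\tau_j)$. The last edge of the realizing path is the image of an edge from $v_1$ to $v_2$ in $\Gamma_\rho$. By induction, every $\tau_i$ lies in the type of $v_2$. Thus $\tau\in D(v_1)\cap\Phi$. Since types shrink along the path, $\tau$ belongs to the type of its starting node.

No member of $\mathcal F$ belongs to $D_\rho$, so by the claim none belongs to $D(\widehat\Gamma)$. As $D(\widehat\Gamma)$ is downward closed, (K2) gives $D(\widehat\Gamma)\subseteq D_\rho$.

Propositions 3 and 5(c) now yield $V(\rho)=J(\widehat\Gamma)$. By Proposition 4, this number is obtained from the entries of $b_0$ and $O$ by finitely many sums, products and maxima. ∎

We can now prove the main result.

**Theorem 3.** *Let Assumptions 1–3 hold and let $\rho\ge0$. Algorithm 1 terminates whenever $\rho$ is regular, hence for all margins outside a closed countable set.*

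*Suppose it terminates and returns $G$. The node $x_0$ survives in $G$ if and only if a $\rho$-admissible controller exists. In that case the following statements hold.*

*(i) Algorithm 2 is $\rho$-admissible for every high-level policy on $G$.*

*(ii) $V(G)=V(\rho)$, and recursion (3) computes this number exactly. The same graph $G$ works for every prior and every choice of sensor probabilities.*

*(iii) For $0<\varepsilon\le1/2$, a policy $\pi_r$ satisfies $\psi$ with probability at least $V(\rho)-\varepsilon$ and uses only the measurements of the first $O(\log(1/\varepsilon))$ periods. For an scLTL formula, it completes the mission within $O(\log(1/\varepsilon))$ periods with at least this probability. The constants depend on the instance.*

*(iv) Let $\psi$ be an scLTL formula and let $\Gamma[G]$ have $\nu$ nodes. For every $\rho$-admissible controller $\pi$ there is a high-level policy $\pi'$ such that, for all $H\ge0$,*
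$$\mathbb P^{\pi'}[\text{complete within }\nu H\text{ periods}]\ \ge\ \mathbb P^{\pi}[\text{complete within }H\text{ periods}].$$
*In particular, if any $\rho$-admissible controller attains $V(\rho)$, then so does Algorithm 2 with some high-level policy.*

**Proof:** Each iteration is effective by Proposition 2. Applying (4) at levels $\rho+2\delta$ and $\rho$, and then Proposition 5(b), gives
$$D_{\rho+2\delta}\subseteq D(\Gamma[G^-])\subseteq D_\rho\subseteq D(\Gamma[G^+])\subseteq D_{\rho-2\delta}. \tag{5}$$
If $\rho$ is regular, the outer sets coincide for small $\delta$, and then all five coincide. Since $\Gamma[G^-]$ is finite, Proposition 5(b) gives $\Gamma[G^+]\preceq\Gamma[G^-]$. The algorithm stops.

Now suppose it stops, whether or not $\rho$ is regular. The stopping test, Proposition 5(b) and (5) give
$$D(\Gamma[G])=D_\rho. \tag{6}$$
In either graph, the one-node tree labeled $\emptyset$ is realizable exactly when $x_0$ survives. This proves the feasibility claim.

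Statement (i) is Theorem 1(i) with $\sigma=\rho+2\delta$. Statement (ii) follows from (6) and Propositions 3, 4 and 5(c). Equation (6) does not involve $b_0$ or $O$.

For (iii), apply Proposition 4 with
$$r=\left\lceil\frac{\log(\nu|\mathcal Z|/\varepsilon)}{\log(1/\beta)}\right\rceil .$$
After committing, the policy ignores all measurements. In the scLTL case, a commit edge $W$ means that some reachable node has all hypotheses in $W$ in the accepting state. Choose the accepting path to begin with a shortest path to such a node. This adds at most $\nu$ periods.

For (iv), equation (6) and Proposition 5(b) give $\Gamma_\rho\preceq\Gamma[G]$. The policy $\pi'$ runs a virtual copy of $\pi$ and keeps its own node related to the virtual node. When the copy selects an edge labeled $(m,a)$, the policy follows a matching path in $\Gamma[G]$. Removing cycles before the last edge makes this path at most $\nu$ edges long. Only the measurement on the last edge is passed to the copy.

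Under each $\theta$, the copy receives measurements with exactly the law it would see on the real system. After each matching path, the real and virtual modes both equal $F(m,a)$. If the copy has completed the mission after $H$ steps, the real system has therefore completed it within $\nu H$ periods. Letting $H\to\infty$ gives the last assertion. ∎

## VI. Results

This section uses analytic examples to show which qualifications in Theorem 3 are needed.

### A. Critical Margins and Attainment

Take $\dot x=-x+u$, $x_0=-1$, $T=1$, $\mathcal X=[-5,5]$ and $\mathcal U=[0,4]$. Proposition 1(a) applies with $u=\bar u$. The hidden state is static and uniform on $\{1,2\}$.

The actions are *wait*, *sense*, *claim 1* and *claim 2*. Each has $h_a(x)=\min_td_{\mathcal X}(x(t))$, except that for *sense* we also take the minimum with $-x(T)$. Sensing reports the hidden state correctly with probability $0.8$, and the other actions give no information. The state $s$ records the first claim, and $\psi$ requires that eventually $s=z$.

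For $0<\rho<1/8$, the lowest admissible trajectory is $x(t)=\rho-(1+\rho)e^{-t}$. The largest possible number of readings is therefore
$$\left\lfloor\ln\frac{1+\rho}{2\rho}\right\rfloor ,$$
and $V(\rho)$ is the accuracy of a majority vote on that many readings. It is less than $1$ and tends to $1$ as $\rho\downarrow0$. By Theorem 2(i), critical margins accumulate at $0$ from the right. So the critical set can be infinite, and the one-sided statement in Theorem 2(i) cannot be made two-sided.

At a jump of $V$, no correct procedure that reads $\rho$ only through approximations can be guaranteed to return $V(\rho)$. Finitely many approximations are also consistent with nearby margins that have a different value. Some margins must therefore be excluded from the termination claim.

Now change the input set to $[-2,4]$. For $|\rho|<1$, the input $u\equiv-1$ makes every action available forever. These margins are regular and $V(\rho)=1$. No controller attains this value, because every possible finite history is possible under both hypotheses. Hence $\varepsilon$ cannot be removed from Theorem 3(iii).

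### B. Mission Time and Stochastic Environments

**Proposition 6.** *Let Assumption 3 hold, let $b_0$ and $O$ be rational, and let $\psi$ be an scLTL formula. Suppose no $\rho$-admissible controller completes the mission with probability $V(\rho)$ within a bounded time. Then completion with probability at least $V(\rho)-\varepsilon$ requires $\Omega(\log(1/\varepsilon))$ periods as $\varepsilon\to0$.*

**Proof:** Let $N\ge2$ be a common denominator of the entries of $b_0$ and $O$. By Theorem 2(ii), $V(\rho)$ is rational, say with denominator $N'$.

The probability that a deterministic controller completes the mission within $H$ periods is an integer multiple of $N^{-H-1}$. By hypothesis it is less than $V(\rho)$, so the gap is at least $1/(N'N^{H+1})$. Averaging over the seed extends the bound to randomized controllers. A gap of at most $\varepsilon$ thus forces
$$H\ge\log_N(1/\varepsilon)-1-\log_NN'. \qquad ∎$$

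Finally, Assumption 3 cannot simply be dropped. Take $\dot x=-x+u$, $x_0=0$, $\mathcal X=\mathcal U=[-1,1]$, a single observed state, and $h_a(x)=\min_td_{\mathcal X}(x(t))$ for all actions. For $0\le\rho\le1$, every action sequence is admissible with $u\equiv0$.

With arbitrary $T_z$ and a reachability formula, $V$ is then constant on $[0,1]$ and equals the reachability value of an arbitrary finite partially observed process. No algorithm can distinguish such processes with value above $2/3$ from those with value below $1/3$ [14].

## VII. Conclusions

In a finite hidden environment with deterministic transitions, the optimal LTL satisfaction probability of a control-affine system is locally constant outside a closed countable set of margins. With arbitrarily accurate tracking and computable data, a three-layer architecture with exactly this optimal value can be found and certified at every other nonnegative margin.

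The termination proof gives no bound on the final grid size, and we make no claim of practical efficiency. The analysis uses an exact system model, and we have not verified Assumption 1 for the Segway of [1]. Bounding the required resolution for specific classes of systems remains open.
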